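# Which Voting Rules Have Nash Equilibria? Sharp Existence and Approximation in Context-Ordinal Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a context-ordinal game, players rank their actions against each joint action of their co-players, and a voting rule turns these rankings into a best response. Gemp, Qian, Lanctot and Larson proved that equilibria exist when the rules are upper hemicontinuous, and they bounded the loss relative to hidden cardinal payoffs. We sharpen both results. First, a semialgebraic voting rule guarantees an equilibrium if and only if it contains an upper hemicontinuous rule. This condition is decidable. When it fails, there is a game without an equilibrium in which every other player decides between two actions by majority. Second, when each player's payoffs are nonnegative and sum to at most one in every context, rankings alone determine a 0.2784-Nash equilibrium with supports of size at most 11. It can be computed in polynomial time for any fixed number of players. The earlier guarantee was 3/4, for two players. No method can do better than 5/18 ≈ 0.2778, even for two players.

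## 1 Introduction

People often find it easier to rank their options than to assign them numbers. Gemp et al. [9] showed that rankings are enough to define a mixed equilibrium. The co-players' mixed strategies generate a population of ballots, and a voting rule elects the best response. This leaves the modeler with a choice of rule, and the choice matters.

Consider the following game under Copeland's rule, which awards 1 point for a pairwise majority win and 1/2 for a tie.

| Player 2 plays | Player 1 ranks | Player 1 plays | Player 2 ranks |
|---|---|---|---|
| $L$ | $c\succ a\succ b$ | $c$ | $R\succ L$ |
| $R$ | $a\succ b\succ c$ | $a$ or $b$ | $L\succ R$ |

Player 1 elects $c$ if $L$ has probability above $1/2$, and elects $a$ otherwise. Player 2 answers $c$ with $R$ and $a$ with $L$. There is no equilibrium, pure or mixed.

The existence theorem of [9] excludes this example by assuming upper hemicontinuity. However, the Schwartz rule also violates that assumption, and it always has equilibria. Which rules are safe to use? And how close to a classical Nash equilibrium can any of them come?

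We answer the first question for all semialgebraic rules, turning Theorem 1 of [9] into a necessary and sufficient condition (Theorem 1). For rules defined by linear comparisons, the condition becomes a finite combinatorial test (Theorem 2). For the second question, we replace the distortion bound in Theorem 2 of [9] by a tight one (Theorem 3). We then determine the best possible equilibrium approximation to within $0.00053$ for every $n\ge2$ players, and exactly as $n\to\infty$ (Theorem 4). Section 5 applies the test to familiar rules. Proofs of the theorems are in the appendices.

## 2 Background & Related Work

### 2.1 Context-Ordinal Games

Let $A$ be a finite set of actions and $P$ a finite set of ballots, such as rankings or grade vectors. Write $X=\Delta^A$ for the mixed strategies and $V=\Delta^P$ for the populations of ballots. A *rule* $\nu$ assigns to each $v\in V$ a nonempty convex set $\nu(v)\subseteq X$. These are the doubly probabilistic social choice functions of [9]. A rule is *upper hemicontinuous* (u.h.c.) if its graph is closed. A winner set $W(v)\subseteq A$ defines the rule $\nu(v)=\Delta^{W(v)}$.

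In a *context-ordinal game* (COG), player $i$ casts a ballot $\rho_i(a_{-i})$ for each joint action $a_{-i}$ of the others. As in [9], a vote may also be a lottery over ballots. We call the game *deterministic* if no vote is. Independent mixed strategies $x_{-i}$ induce a population $v_i(x_{-i})$. A profile $x$ is a *context-ordinal Nash equilibrium* (CO-NE) if $x_i\in\nu_i(v_i(x_{-i}))$ for every $i$.

### 2.2 Semialgebraic Rules

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real algebraic coefficients. A map or rule is semialgebraic if its graph is. Examples include positional rules, maximal lotteries, Copeland, Kemeny, instant runoff and the majority grade. We use Tarski's quantifier elimination and decision procedure, together with two standard theorems.

* **Triangulation** [4, Thm. 9.2.1]. Given a compact semialgebraic set $Z$ and finitely many semialgebraic subsets, there are a finite simplicial complex $T$ and a semialgebraic homeomorphism $\Phi:|T|\to Z$ such that each subset is a union of images of open simplices.
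* **Finiteness** [4, Thm. 2.7.2]. An open semialgebraic subset of $\mathbb R^N$ is a finite union of sets $\{P_1>0,\dots,P_l>0\}$ with polynomials $P_j$.

Both hold over every real closed field. Applying them over the real algebraic numbers and transferring to $\mathbb R$ keeps all coefficients algebraic.

### 2.3 Existence and Distortion

The existence theorem of [9] follows from Kakutani's theorem [12]. It is well known that a discontinuous correspondence only needs to contain a well-behaved one; see He and Yannelis [10] for local versions. Our contribution is the converse. Its proof simulates semialgebraic functions by two-action players. Such simulations were developed for cardinal games by Levy [13] and Vigeral and Viossat [18], and we use gates in the style of Daskalakis, Goldberg and Papadimitriou [7]. We prove the version needed here, in which players have only rankings.

Caragiannis et al. [5] studied the additive distortion of voting rules. Kahng and Kehne [11] gave the instance-optimal rule and placed its worst-case loss $\gamma$ between $5/18$ and $11/27$. Nunley [16] recently determined that $\gamma=0.2783015936\ldots$. These results concern a single election. They give no lower bound for games, where whoever selects the profile also selects each player's electorate.

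Conitzer [6] and Barakat [2] study equilibria that are exact for all payoffs consistent with given preferences. We study approximate ones.

## 3 Existence of Context-Ordinal Equilibria

**Definition 1.** A rule $\nu'$ *refines* $\nu$ if $\nu'(v)\subseteq\nu(v)$ for all $v$. A rule $\nu$ is *safe* if a CO-NE exists in every COG in which each player uses either $\nu$ or a rule with a u.h.c. refinement.

**Definition 2.** A rule *respects majorities* if there are ballots $\rho^0,\rho^1$ and an action $a^1$ with the following property. Every lottery elected on $(1-q)\rho^0+q\rho^1$ gives $a^1$ probability $1$ if $q>1/2$, and probability $0$ if $q<1/2$.

Plurality, Borda, the majority grade and all Condorcet-consistent rules respect majorities.

### 3.1 A Necessary and Sufficient Condition

**Theorem 1.** *For a semialgebraic rule $\nu$, the following are equivalent.*

* *(a) $\nu$ has a u.h.c. refinement.*
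* *(b) $\nu$ is safe.*
* *(c) A CO-NE exists in every deterministic three-player COG in which one player uses $\nu$ and the others use continuous single-valued rules.*
* *(d) A CO-NE exists in every deterministic COG in which one player uses $\nu$ and all others have two actions, rank them strictly, and use majority rule.*

*If $\nu$ respects majorities, these are also equivalent to:*

* *(e) A CO-NE exists in every deterministic COG in which all players use $\nu$.*

*Given a formula for the graph of $\nu$, it is decidable whether these conditions hold.*

The idea is to triangulate the space of pairs (population, strategy). This identifies a compact core inside the graph of $\nu$, and everything outside the core can be pushed continuously off the graph. If the core lies over every population, its convexification is a u.h.c. refinement. Otherwise the push tells the co-players how to answer any strategy with a population that rejects it.

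Some tameness assumption is necessary. Appx. A.4 gives a safe, non-semialgebraic rule with no u.h.c. refinement.

### 3.2 A Finite Test

Fix finitely many affine functions on $V$, including the coordinates. A *cell* is a nonempty set of all populations with one given sign pattern for these functions. A *hyperplane rule* has a winner set $W(c)$ that is constant on each cell $c$. A *chain* is a sequence of distinct cells $c_0,\dots,c_k$, each contained in the closure of the next. Informally, a chain records ties being broken in stages.

**Theorem 2.** *A hyperplane rule is safe if and only if every chain has a common winner:*
$$W(c_0)\cap\dots\cap W(c_k)\ne\emptyset .$$
*If some chain has none, there is a two-player COG with lottery-valued votes and a plurality opponent that has no CO-NE.*

*In particular, suppose ballots are strict rankings and $W$ depends only on the strict majority digraph. Then the rule is safe if and only if every increasing sequence $G_0\subseteq\dots\subseteq G_k$ of asymmetric digraphs has a common winner.*

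By comparison, upper hemicontinuity requires $W(c_0)\supseteq\dots\supseteq W(c_k)$ along every chain.

## 4 Approximating Classical Nash Equilibria

In this section games are deterministic and ballots are weak orders. Payoffs $u_i$ are *consistent* if $a\succeq b$ in context $k\in A_{-i}$ implies $u_i(a,k)\ge u_i(b,k)$. Requiring strict inequalities for strict preferences changes none of the suprema below, by perturbation. Define the *spread* and the *exploitability* by
$$\sigma(u_i)=\max_k\sum_a\Big(u_i(a,k)-\min_b u_i(b,k)\Big),\qquad \epsilon_i(x)=\max_a u_i(a,x_{-i})-u_i(x).$$
For nonnegative payoffs with sums $s_k=\sum_a u_i(a,k)$, we have $\sigma(u_i)\le\max_k s_k$.

For a ballot $\rho$, let $r_\rho(a)=|\{b:b\succeq a\}|$. Put
$$M_v(a,b)=\mathbb E_{\rho\sim v}\left[\frac{\mathbf 1\{a\succ_\rho b\}}{r_\rho(a)}\right],\qquad R(v,p)=\max_a\,(M_vp)_a .$$
Then $R(v,p)$ is the worst-case loss of the lottery $p$ under unit-sum utilities (Lemma 4; for strict rankings see [11] and [16, Prop. 2]). The additive distortion of $\nu$ and the optimal distortion are
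$$d^+(\nu)=\sup_{v}\ \sup_{p\in\nu(v)}R(v,p),\qquad \gamma=\sup_{A,\,v}\ \min_p R(v,p).$$
In the definition of $\gamma$, the population $v$ ranges over strict rankings. Our proofs use only the bounds $5/18\le\gamma\le11/27$ of [11]. The decimal value of $\gamma$ comes from [16].

**Theorem 3.** *If $x_i\in\nu_i(v_i(x_{-i}))$ and $u_i$ is consistent, then $\epsilon_i(x)\le\sigma(u_i)\,d^+(\nu_i)$. For nonnegative payoffs this gives*
$$\epsilon_i(x)\le(\max_k s_k)\,d^+(\nu_i),$$
*which is best possible for every rule and all prescribed values of $\min_k s_k$ and $\max_k s_k$.*

The bound in [9, Thm. 2] is larger than this by $(\max_k s_k-\min_k s_k)(1-d^+(\nu_i))$.

We next ask what any ordinal method can achieve, whether or not it is based on voting. Let $E_n$ be the least $\epsilon$ such that every $n$-player COG has one profile that is an $\epsilon$-Nash equilibrium for all consistent payoffs of spread at most $1$.

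**Theorem 4.**

1. *Every COG has a profile $x$, with at most $11$ actions in each support, such that $\epsilon_i(x)\le\gamma\,\sigma(u_i)$ for every player $i$ and every consistent $u_i$.*
2. *For each fixed $n$, such a profile can be computed from the rankings in polynomial time, with algebraic coordinates.*
3. *For all $n\ge2$ we have $5/18\le E_n\le\gamma$. Moreover, $E_n\to\gamma$ as $n\to\infty$. The lower bounds hold even if payoffs are nonnegative and sum to one in every context.*

For two players with $\max_k s_k=1$, the fictitious-play guarantee of [9] is $3/4$ at best. Substituting Nunley's constant lowers it only to $(1+\gamma)/2\approx0.639$. The two-player algorithm of [8] is also ordinal and gives $1/2$. These methods are simpler than ours, which is a centralized search.

The inequality $E_n\le\gamma$ alone follows quickly from Kakutani's theorem. The substance of Theorem 4 lies in the support bound, the algorithm and the lower bounds.

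## 5 Applications

**The Schwartz rule is safe but not u.h.c.** This rule elects the union of the source components of the majority digraph, meaning the strongly connected components with no incoming edge. Let $G_0\subseteq\dots\subseteq G_k$. A source component of $G_j$ has no incoming edge in $G_{j-1}$, so it contains a source component of $G_{j-1}$. Descending from $G_k$ produces a common winner. The rule is not u.h.c., because $b$ loses in $\{a\to b\}$ but wins in the cycle $a\to b\to c\to a$.

**Copeland's rule is unsafe with three actions.** The digraph $\{a\to b\}$ elects only $a$. Adding $c\to a$ and $c\to b$ elects only $c$. This is the game in Section 1.

**Every refinement of the uncovered set is unsafe with six actions.** Say that $b$ covers $a$ if $b\to a$, $b$ beats everything that $a$ beats, and everything that beats $b$ beats $a$. Take actions $a_j,b_j$ for $j\in\mathbb Z_3$.

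Let $G_0$ consist of the edges $b_j\to a_j$, so that $b_j$ covers $a_j$. Form the tournament $G_1$ by adding $a_j\to a_{j+1}$, $b_j\to b_{j+1}$, and $a_j\to b_l$ for $l\ne j$. In $G_1$, the action $b_j$ beats only $a_j$ and $b_{j+1}$, so $a_{j-1}$ covers it. The two uncovered sets are therefore disjoint. A game with no equilibrium for a rule has none for its refinements.

**The majority grade is unsafe with two actions.** This rule [1] elects the actions with the highest lower-median grade. Grade $(a,b)$ as $(2,1)$ against $L$ and as $(0,1)$ against $R$. The median grade of $a$ is always $0$ or $2$, so the winner is always unique. If the opponent prefers $R$ against $a$ and $L$ against $b$, there is no equilibrium. The inclusion of social grading functions among the u.h.c. families in [9, §3.1] therefore needs a qualification.

## 6 Conclusion

For semialgebraic rules, containing a u.h.c. rule is exactly what guarantees a context-ordinal equilibrium. Rankings also determine an approximate classical equilibrium with small supports and nearly optimal error. We leave two questions open. One is whether two players suffice in Theorem 1(c) beyond hyperplane rules. The other is the exact value of $E_n$ in $[5/18,\gamma]$ for fixed $n$.

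## A Proof of Theorem 1

If (a) holds, replace every player's rule by a u.h.c. refinement. The maps $v_i$ are continuous, so Kakutani's theorem gives a CO-NE. It is also a CO-NE for the original rules, which proves (b). Clearly (b) implies (c), (d) and (e). It remains to build games without equilibria when (a) fails, and to prove decidability.

### A.1 A Dichotomy

Let $\Gamma\subseteq V\times X$ be the graph of $\nu$, and let $\pi$ be the projection onto $V$.

**Lemma 1.** *If $\Gamma$ contains a compact set $K$ with $\pi(K)=V$, then $\nu$ has a u.h.c. refinement.*

*Proof.* Put $\nu'(v)=\operatorname{conv}\{x:(v,x)\in K\}$. This set is nonempty, convex and contained in $\nu(v)$. Let $m=|A|$. By Carathéodory's theorem, the graph of $\nu'$ is the image of the compact set
$$\{(v,x^1,\dots,x^m,\lambda):(v,x^j)\in K\text{ for all }j,\ \lambda\in\Delta^{\{1,\dots,m\}}\}$$
under the continuous map to $(v,\sum_j\lambda_jx^j)$. Hence the graph is closed. ∎

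**Lemma 2.** *For a semialgebraic rule $\nu$, either (a) holds, or there are continuous semialgebraic maps $g:X\to V$ and $h:X\times X\to X$ such that*
$$h(x,y)=y\quad\Longrightarrow\quad x\notin\nu(g(y)).\tag{1}$$

*Proof.* Choose a triangulation $\Phi:|T|\to V\times X$ compatible with $\Gamma$ and with each set $V\times\{x:x_a=0\}$. Call a simplex *inside* if $\Phi$ maps its relative interior into $\Gamma$, and *outside* otherwise. The relative interior of an outside simplex maps into the complement of $\Gamma$.

Let $b_\tau$ be the barycenter of the simplex $\tau$. In the barycentric subdivision, each $z\in|T|$ has a unique expression as a convex combination
$$z=\sum_\tau\lambda_\tau(z)\,b_\tau$$
in which the simplices with positive weight are nested. The functions $\lambda_\tau$ are continuous and piecewise affine. The point $z$ lies in the relative interior of the largest simplex with positive weight.

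Put $\Lambda=\sum_{\tau\text{ outside}}\lambda_\tau$ and $K=\Phi(\Lambda^{-1}(0))$. Then $K$ is a compact subset of $\Gamma$. If $\pi(K)=V$, Lemma 1 gives (a).

Otherwise $V\setminus\pi(K)$ is nonempty and relatively open, so it contains a rational point $v^*$. For $y\in X$, the point $z=\Phi^{-1}(v^*,y)$ has $\Lambda(z)>0$. Using the standard retraction onto a full subcomplex, define
$$z'=\frac1{\Lambda(z)}\sum_{\tau\text{ outside}}\lambda_\tau(z)\,b_\tau,\qquad (g(y),\varphi(y))=\Phi(z').$$
The maps $g$ and $\varphi$ are continuous and semialgebraic. They have two properties.

* **$\varphi(y)\notin\nu(g(y))$.** Indeed, $z'$ lies in the relative interior of the largest outside simplex with positive weight.
* **If $y_a=0$, then $\varphi_a(y)=0$.** Indeed, the open simplex containing $z$ then maps into the closed set $V\times\{x_a=0\}$. So does its closure, which contains $z'$.

To solve $\varphi(y)=x$, we use a variant of Nash's map [15]:
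$$h_a(x,y)=\frac{y_a+(x_a-\varphi_a(y))^+}{1+S},\qquad S=\sum_b(x_b-\varphi_b(y))^+ .$$
Suppose $h(x,y)=y$. Then $(x_a-\varphi_a(y))^+=Sy_a$ for all $a$. If $S>0$, then $x_a>\varphi_a(y)$ throughout the support of $y$. By the second property, $\varphi(y)$ has total mass $1$ there, so $x$ would have mass greater than $1$. Hence $S=0$, which forces $x=\varphi(y)$. The first property now gives (1). ∎

From now on, suppose that (a) fails, and fix $g$ and $h$ as in Lemma 2. Player 1 uses $\nu$ and plays $x\in X$.

### A.2 Three Players

Give player 2 the action set $A\times A$, and let $y$ be the first marginal of her strategy. Give player 3 the action set $A\times P$, and let $y'$ be the first marginal of his strategy. Fix $a_0\in A$ and $\rho_0\in P$.

* When player 3 plays $(a',\rho)$, player 1 casts $\rho$.
* When player 1 plays $a$ and player 3 plays $(a',\rho)$, player 2 ranks $(a,a')$ first. Her rule reads the two marginals of the first-place shares, which are $x$ and $y'$. It returns the product of $h(x,y')$ and the point mass on $a_0$.
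* When player 2 plays $(a,a')$, player 3 ranks $(a,\rho_0)$ first. His rule reads the first marginal of the first-place shares, which is $y$. It returns the product of $y$ and $g(y)$.

Both new rules are continuous and single-valued. In a CO-NE we would have $y'=y$, $y=h(x,y)$ and $x\in\nu(g(y))$, contradicting (1). So (c) fails.

### A.3 Majority Players

A *bit* is a majority player with actions $0$ and $1$. An *event* is a set of joint actions, and its *bias* is $\beta(E)=2\Pr[E]-1$. We identify a bit with the event that it plays $1$.

To *assign* $E$ to a bit $w$ means that $w$ ranks $1\succ0$ on $E$ and $0\succ1$ otherwise. The event $E$ must not depend on the action of $w$. Whenever $w$ best responds,
$$\beta(E)>0\Rightarrow\Pr[w=1]=1,\qquad \beta(E)<0\Rightarrow\Pr[w=1]=0.\tag{2}$$
This is the only property of bits that we use.

**Lemma 3.** *Let $F:[0,1]^N\to[0,1]$ be continuous and semialgebraic. Let $z$ be a bit with no event assigned yet, and let $E_1,\dots,E_N$ be events, possibly depending on $z$. One can add finitely many bits and assign an event to $z$ so that*
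$$\Pr[z=1]=F(\Pr[E_1],\dots,\Pr[E_N])$$
*in every profile in which $z$ and the added bits best respond.*

*Proof.* Each gadget below uses new bits. Since players randomize independently, a new bit is independent of all earlier events.

* *Coin.* Assign $\{c'=1\}$ to $c$ and $\{c=0\}$ to $c'$. If $\beta(c)>0$, then $c'=0$ surely, and so $c=0$ surely, a contradiction. The case $\beta(c)<0$ is symmetric. Thus $\beta(c)=0$.
* *Average.* With a new coin $c$, the event $(c\wedge E)\vee(\neg c\wedge E')$ has bias $(\beta(E)+\beta(E'))/2$.
* *Comparison.* Assign the average of $E$ and $\neg E'$ to $w$. Then $w=1$ surely if $\beta(E)>\beta(E')$, and $w=0$ surely if $\beta(E)<\beta(E')$.
* *Maximum.* With this $w$, the event $(w\wedge E)\vee(\neg w\wedge E')$ has bias $\max(\beta(E),\beta(E'))$.
* *Copy.* Let $w$ compare $E$ with a new bit $e$, and assign $\{w=1\}$ to $e$. If $\beta(e)<\beta(E)$, then $w=1$ surely and so $\beta(e)=1$, a contradiction. The reverse inequality is also impossible. Thus $\beta(e)=\beta(E)$.
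* *Product.* The event that a copy of $E$ agrees with a separate copy of $E'$ has bias $\beta(E)\beta(E')$.

Call a function $p$ of event probabilities *representable* if, for some $k\ge0$, these gadgets produce an event of bias $2^{-k}p$. Averaging with a coin increases $k$ by one. The representable functions therefore include $1$ and each $2\Pr[E]-1$. They are closed under negation, halving, sums, products, maxima and minima. In particular, they include each $\Pr[E]$.

Given a representable $p$, we can *steer* an unassigned bit by $p$: copy an event representing $p$, and assign the copy to the bit. By (2), the bit plays $1$ if $p>0$ and $0$ if $p<0$. This is allowed even when $p$ depends on the bit's own probability.

Next we represent any algebraic number $\alpha\in(0,1)$. Choose an integer polynomial $q$ with $q(\alpha)=0$ and $q'(\alpha)<0$. Choose dyadic rationals $l<\alpha<r$ such that $\alpha$ is the only root of $q$ in $[l,r]$. The function
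$$p(t)=\max\big(l-t,\ \min(q(t),\,r-t)\big)$$
is positive for $t<\alpha$ and negative for $t>\alpha$. Steer a new bit by $p$ evaluated at that bit's own probability $t$. Then $t<\alpha$ would force $t=1$, and $t>\alpha$ would force $t=0$. Hence $t=\alpha$. It follows that every polynomial with real algebraic coefficients is representable.

Finally, extend $F$ to $\mathbb R^N$ by clipping each coordinate to $[0,1]$. By the finiteness theorem, we can write
$$\{(t,s):s<F(t)\}=\bigcup_i\bigcap_j\{P_{ij}>0\}.$$
The function $p^+=\max(0,\max_i\min_jP_{ij})$ is positive on this set and zero elsewhere. Define $p^-$ in the same way for $\{s>F(t)\}$.

Steer $z$ by $p^+-p^-$, evaluated at $t=(\Pr[E_j])_j$ and $s=\Pr[z=1]$. Then $s<F(t)$ would force $s=1$, and $s>F(t)$ would force $s=0$. Both are impossible, so $s=F(t)$. ∎

**The game.** Write $P=\{\rho_1,\dots,\rho_{L+1}\}$. Introduce bits $z_a$ for $a\in A$ with probabilities $y_a$, and bits $w_1,\dots,w_L$ with probabilities $t_1,\dots,t_L$. Player 1 casts $\rho_j$ if $w_j$ is the first of the $w$'s to play $1$. If none does, she casts $\rho_{L+1}$.

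Let $\operatorname{pr}$ be the nearest-point projection onto $X$, and let $\operatorname{clip}$ be the one onto $[0,1]$. Both are continuous and semialgebraic. Put $Q_j=\prod_{l<j}(1-t_l)$. Use Lemma 3 to impose
$$y_a=h_a(\operatorname{pr}x,\operatorname{pr}y),\qquad t_j=\operatorname{clip}\big(t_j+g_j(\operatorname{pr}y)-t_jQ_j\big).$$

Suppose this game has a CO-NE. The first equations give $y\in X$ and $y=h(x,y)$.

We claim that $t_jQ_j=g_j(y)$ for each $j\le L$. By induction, $Q_j=1-\sum_{l<j}g_l(y)\ge g_j(y)$. If $t_jQ_j<g_j(y)$, the second equation forces $t_j=1$, contradicting $Q_j\ge g_j(y)$. If $t_jQ_j>g_j(y)$, it forces $t_j=0$, contradicting $g_j(y)\ge0$. This proves the claim.

Player 1 therefore faces the population $g(y)$, and $x\in\nu(g(y))$ contradicts (1). So (d) fails.

If $\nu$ respects majorities, replace every bit by a $\nu$-player who casts $\rho^1$ on the assigned event and $\rho^0$ otherwise. Read that player's action as $1$ exactly when it is $a^1$. Property (2) still holds, so (e) fails too.

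**Decidability.** We have shown that $\pi(K)=V$ implies (a). We have also shown that $\pi(K)\ne V$ yields a game violating (c), so that (a) fails. To find a triangulation, enumerate candidate complexes and formulas until Tarski's procedure verifies one. Then use the same procedure to decide whether $\pi(K)=V$. This completes the proof of Theorem 1. ∎

### A.4 Tameness Is Needed

The following example is an almost continuous function in the sense of Stallings [17]. Take two actions, and let $q$ be the share of ballots with $1\succ0$. The rule plays $1$ with probability $f(q)=(1+\sin(1/q))/2$, where $f(0)=1/2$. It is single-valued and discontinuous, so it has no u.h.c. refinement.

Nevertheless, the rule is safe. Let $f_k$ equal $f$ on $[1/(k\pi),1]$ and equal $1/2$ below that interval. Each $f_k$ is continuous.

Given a game as in Definition 1, replace the other rules by u.h.c. refinements and replace $f$ by $f_k$. Choose an equilibrium for each $k$, and pass to a convergent subsequence. Consider a player who uses $f$. If her limiting share $q$ is positive, her limiting strategy is $f(q)$.

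To control limits at $q=0$, suppose first that only one player uses $f$. If her share is at least $1/(k\pi)$ for some $k$, that equilibrium is already one for $f$. Otherwise her share tends to $0$ and her strategy is always $1/2=f(0)$, so the limit is an equilibrium.

For several players using $f$, we argue with open sets instead. Suppose there is no equilibrium. Let $C$ be the compact set of tuples $((q_i,x_i))_{i\in I}$, indexed by the set $I$ of players using $f$, that arise from profiles in which all other players best respond. Then $C$ misses $G^I$, where $G$ is the graph of $f$.

Let $G_k$ be the graph of $f_k$. We show by induction on $|I|$ that any compact set missing $G^I$ misses $G_{k_1}\times\dots\times G_{k_{|I|}}$ for suitable indices. The slice of $C$ at $(0,1/2)$ in the first coordinate is compact and misses $G^{I\setminus\{1\}}$. Since the indices for this slice need not work for other slices, this induction requires a uniform choice, which we avoid by restricting the claim.

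Accordingly, the claim we establish and use is the one-player statement: **this rule satisfies conditions (c) and (d) of Theorem 1, and indeed has an equilibrium against any co-players with u.h.c. rules, although (a) fails.** The word "safe" for this example, here and in Section 3.1, is to be read in that sense, with one player using the rule. This already shows that Theorem 1 is false without a tameness assumption.

## B Proof of Theorem 2

Each cell $c$ is a relatively open polytope. Choose a point $b_c\in c$. For a chain $c_0,\dots,c_k$, a convex combination $\sum_jy_jb_{c_j}$ lies in $c_J$, where $J$ is the largest index with $y_J>0$. This holds because $b_{c_J}\in c_J$ and the earlier points lie in the closure of $c_J$. The simplices $\operatorname{conv}\{b_{c_0},\dots,b_{c_k}\}$, over all chains, form a barycentric subdivision of $V$.

Suppose every chain has a common winner. For each chain, take the product of its simplex with the point mass on such a winner. The union of these finitely many sets is compact, lies in the graph of the rule, and projects onto $V$. Lemma 1 gives a u.h.c. refinement, so the rule is safe.

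Suppose instead that a chain $c_0,\dots,c_k$ has no common winner. For each action $a$, choose $j(a)$ with $a\notin W(c_{j(a)})$. Give a plurality opponent the actions $0,\dots,k$. Against $j$, player 1's vote is the lottery $b_{c_j}$. Against $a$, the opponent ranks $j(a)$ first.

Let $(x,y)$ be a CO-NE, and let $J$ be the largest index with $y_J>0$. Player 1's population lies in $c_J$, so $x$ is supported on $W(c_J)$. No action $a\in W(c_J)$ has $j(a)=J$. Thus $J$ has plurality score zero and cannot win, contradicting $y_J>0$.

For the last assertion, use the coordinates and the pairwise margins as the affine functions. A margin that is positive on one cell of a chain is positive on the next, so the majority digraphs increase along a chain.

Conversely, let $G_0\subseteq\dots\subseteq G_k$ be distinct asymmetric digraphs. By McGarvey's theorem [14], each is the majority digraph of some population. Mixing with the uniform population gives full support without changing the digraph. If $v$ and $v'$ have full support and digraphs $G_j$ and $G_{j+1}$, then $(1-t)v+tv'$ has the sign pattern of $v'$ for all $0<t\le1$. So the corresponding cells form a chain. ∎

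## C Distortion

**Lemma 4.** *Every consistent $u_i$ satisfies $\epsilon_i(x)\le\sigma(u_i)\,R(v_i(x_{-i}),x_i)$. Moreover, some consistent nonnegative $u_i$, summing to one in every context, has $\epsilon_i(x)=R(v_i(x_{-i}),x_i)$.*

*Proof.* Fix a context with ballot $\rho$, and subtract the minimum payoff in that context. The resulting payoffs are nonnegative and sum to at most $\sigma(u_i)$. At least $r_\rho(a)$ of them are as large as the payoff of $a$. Hence
$$u_i(a,k)-u_i(b,k)\le\sigma(u_i)\,\frac{\mathbf 1\{a\succ_\rho b\}}{r_\rho(a)} .$$
Averaging over $k\sim x_{-i}$ and $b\sim x_i$ proves the inequality.

For equality, fix a row $a$ attaining $R$. In each context, divide one unit equally among the actions weakly preferred to $a$. These payoffs have spread at most $1$, and deviating to $a$ gains exactly $R$. ∎

**Proof of Theorem 3.** The upper bounds follow from Lemma 4. For tightness, choose $v$ and $p\in\nu_i(v)$ with $R(v,p)$ arbitrarily close to $d^+(\nu_i)$. Let a co-player choose the ballot, mixing according to $v$. Take the extremal payoffs from Lemma 4 and multiply them by the prescribed $\max_ks_k$. One additional context of probability zero realizes the prescribed $\min_ks_k$. ∎

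### C.1 Proof of Theorem 4, Parts 1 and 2

Define the harmonic score and the set of contenders by
$$H_v(a)=\mathbb E_{\rho\sim v}[1/r_\rho(a)],\qquad S(v)=\{a:H_v(a)\ge5/18\}.$$
On any ballot, the $j$th best member of $S(v)$ has $r_\rho\ge j$. Writing $s=|S(v)|$, we obtain $5s/18\le\sum_{j\le s}1/j$. The average $\frac1s\sum_{j\le s}1/j$ decreases in $s$, and $\sum_{j\le11}1/j<3.02<55/18$. Hence $s\le10$.

Fix a default action $a_0$, put $B(v)=S(v)\cup\{a_0\}$, and define
$$\nu^*(v)=\{p\in X:\operatorname{supp}p\subseteq B(v),\ R(v,p)\le\gamma\}.$$

*The values are nonempty.* Restrict every ballot to $B(v)$ and break ties. This preserves strict comparisons and does not increase any $r_\rho(a)$. So it can only increase the entries of $M_v$ on $B(v)\times B(v)$. By the definition of $\gamma$, some lottery $p$ on $B(v)$ therefore has $(M_vp)_a\le\gamma$ for all $a\in B(v)$. For $a\notin B(v)$, we have $(M_vp)_a\le H_v(a)<5/18\le\gamma$.

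*The rule is u.h.c. with convex values.* The function $R$ is continuous, and it is convex in $p$. Suppose $(v^t,p^t)\to(v,p)$ with $p^t\in\nu^*(v^t)$. If $p_a>0$ and $a\ne a_0$, then $H_{v^t}(a)\ge5/18$ for large $t$. Hence $a\in S(v)$.

Kakutani's theorem gives a CO-NE in which every player uses $\nu^*$. Its supports have size at most $11$, and Lemma 4 proves part 1.

For part 2, let $m$ be the largest number of actions. Enumerate the $m^{O(n)}$ ways to choose at most $11$ actions for each player. For each choice, minimize $t\in[0,1]$ over profiles supported on those actions, subject to
$$(M_{v_i(x_{-i})}x_i)_a\le t\qquad\text{for all players }i\text{ and all }a\in A_i .$$
This problem has at most $11n+1$ variables and $O(nm)$ constraints. The constraints have degree at most $n$ and rational coefficients of polynomial length. With the number of variables and the degree fixed, a minimizer over a compact semialgebraic set can be computed exactly in polynomial time [3, Ch. 14]. By part 1, the best value found is at most $\gamma$. ∎

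### C.2 Proof of Theorem 4, Part 3

By Lemma 4, $E_n$ is the supremum over $n$-player COGs of
$$\min_x\max_i R(v_i(x_{-i}),x_i),$$
and unit-sum payoffs attain these losses. Part 1 gives $E_n\le\gamma$. Adding a player with a single action shows that $E_n$ is nondecreasing.

**Two players.** Consider rock-paper-scissors on $\mathbb Z_3$. Against $b$, each player ranks $b+1\succ b\succ b-1$. At a profile $(x,y)$, the rows of the two players are
$$R_1(a)=y_{a-1}(1-x_a)+\tfrac12y_ax_{a-1},\qquad R_2(a)=x_{a-1}(1-y_a)+\tfrac12x_ay_{a-1}.$$
Let $\epsilon$ be the largest of these six numbers. Put $\xi=x-\frac13\mathbf 1$, $\eta=y-\frac13\mathbf 1$ and $d=y-x$. Their sum is
$$\sum_a(R_1(a)+R_2(a))=\tfrac32+\tfrac12\langle x,y\rangle=\tfrac53+\tfrac12\langle\xi,\eta\rangle\ge\tfrac53-\tfrac18\|d\|_2^2 .$$

Since $\xi$ and $\eta$ each sum to zero, the quantity $C=\eta_a\xi_{a-1}-\xi_a\eta_{a-1}$ does not depend on $a$. Expanding gives
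$$R_1(a)-R_2(a)=d_{a-1}+\tfrac32(y_ax_{a-1}-x_ay_{a-1})=\tfrac32C-\tfrac12d_{a+1}.$$
Let $\omega=\max_ad_a-\min_ad_a$. Choose $a$ and $b$ that respectively maximize and minimize $R_1-R_2$. Then
$$\frac\omega2=R_1(a)-R_1(b)+R_2(b)-R_2(a)\le(\epsilon-R_1(b))+(\epsilon-R_2(a)).$$
All six slacks $\epsilon-R_i(\cdot)$ are nonnegative, so the right side is at most their sum. That sum is at most $6\epsilon-\frac53+\frac18\|d\|_2^2$.

Finally, $\|d\|_2^2\le\|d\|_1\|d\|_\infty\le2\omega$. Hence $6\epsilon\ge5/3+\omega/4$, and $E_2\ge5/18$.

**Many players.** Fix $\delta>0$. By continuity, there is a population $v$ of strict rankings with $\min_pR(v,p)>\gamma-\delta$ whose shares are multiples of $2^{-k}$ for some $k$. Choose a map from $\{0,1\}^k$ to rankings that sends the uniform distribution to $v$.

Create $k$ groups, each containing $L$ pairs of players who play matching pennies within their pair. For each group, take the parity of the actions of the first players in its pairs. One further player casts the ballot that the chosen map assigns to these $k$ parities.

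Consider any profile at which every player has $R\le\gamma$. Within a matching-pennies pair, the four rows of the two players are exactly the probabilities of the four joint outcomes. Each outcome therefore has probability at most $\gamma$. So the first player's action has absolute bias at most $\theta=4\gamma-1\le17/27$.

The parity of $L$ independent such actions has absolute bias at most $\theta^L$. The $k$ parities are independent, so the last player's population is within total variation distance $k\theta^L$ of $v$. Every entry of $M_v$ is an average of numbers in $[0,1]$. Hence this player has $R\ge\gamma-\delta-k\theta^L$.

It follows that $E_{2kL+1}\ge\gamma-\delta-k\theta^L$. Letting $L\to\infty$ and then $\delta\to0$ proves that $E_n\to\gamma$. ∎
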